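# Using Both Bridges: The Exact Smoothness Threshold for Efficient Causal Decomposition Analysis without Models for the Critical Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal decomposition analysis (CDA) asks how much of an outcome disparity would remain if a point of intervention were allocated equitably. Jackson, Chang, Meche and Nguyen (2026) derived the influence function of the CDA mean and proposed two "bridging" strategies. Given correct regression models, each is consistent without a model for the density of the point of intervention or of the non-allowable covariates. We determine when the efficiency bound can be attained if the regressions are only Hölder smooth, these two densities are only bounded, and the $d$ allowable covariates have a smooth distribution. Any method that relies on one bridging regression needs it to have at least $d/2$ derivatives. We show that the two bridging regressions can correct each other, which lowers the requirement toward $d/4$ derivatives each. The threshold consists of three explicit inequalities, valid in all dimensions. When all three hold, our estimator is root-$n$ consistent and efficient. When one is strictly reversed, every estimator is polynomially slower.

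## 1 Introduction

CDA lets an analyst declare which covariates may fairly influence an outcome and its point of intervention (Jackson, 2021). The counterfactual mean averages an outcome regression over two *critical densities*: that of the point of intervention in the advantaged group, and that of the non-allowable covariates in the disadvantaged group. Both are hard to model for continuous variables.

Jackson et al. (2026) replace these density models with regressions. Their N-bridge first averages over the point of intervention, and their Z-bridge first averages over the non-allowables. They derive the influence function, prove robust consistency under correctly specified working models, and leave efficiency and nonparametric fitting open. We ask how little one must know about the regressions to attain their efficiency bound when no model for either critical density is available.

### 1.1 Contributions & Related Literature

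Debiased estimators exist for CDA with a discrete point of intervention (Yu and Elwert, 2025) and for the closely related interventional mediation effects (Díaz et al., 2021; Liu et al., 2024). They require fast rates for products of regression and weight errors. When the densities are only bounded, the weights cannot be learned at any uniform rate.

The sharpest results we know of concern one regression paired with one weight. Higher-order influence functions give efficiency when the two smoothness indices sum to more than half the dimension, and this cannot be improved (Robins et al., 2008, 2009; Liu et al., 2017). Balancing methods do without a weight model when the regression class is small enough (Hirshberg and Wager, 2021; Gu et al., 2026). Gu (2026) and Hu and Simchi-Levi (2026) give the exact risk for two general learners in the partial linear model. With an arbitrary weight, these results require a Hölder regression to have smoothness above half its dimension.

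We show that CDA can pass this barrier at the bridging step, and we find exactly how far. The gain comes from pairing a regression with *another regression*. It is limited by the spectrum of the interaction between the point of intervention and the non-allowables, and by the cost of learning that interaction. We know of no earlier threshold of this form.

We borrow several tools. Pairwise statistics with more cells than observations go back to Bickel and Ritov (1988). Undersmoothing on separate folds follows Newey and Robins (2018). Our splitting of an operator by scale resembles that of Cwikel (1977). The lower bounds use random bumps as in Robins et al. (2009), a correlated pair resembling Aaronson's (2010) Forrelation problem, an information contraction argument as in Hadar et al. (2019), and a spiked-matrix second moment as in Montanari et al. (2015).

### 1.2 Motivating Example & Notation

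Let $Y$ be follow-up blood pressure, $Z$ a medication dose, and $G=1$ the disadvantaged group. The allowables $A=(A_z,A_y)$ might be baseline pressure and age. The non-allowables $N$ might be income and neighborhood deprivation. Prescribing patterns and incomes can vary erratically with $A$ even when their average consequences for $Y$ vary smoothly.

We observe $n$ independent copies of $(G,A,N,Z,Y)$, with $A\in[0,1]^d$, $d\ge1$, $Z\in[0,1]^{d_Z}$ and $N\in[0,1]^{d_N}$. Dimension zero stands for a finite set of at least two points, with the uniform distribution as reference measure. Values of $(Z,N,A)$ are written $(z,x,a)$.

Let $\Pr(G=g,A\in da)=f_g(a)\,da$ and $\bar f_g(a_y)=\int f_g\,da_z$. Let $p_1(z,x\mid a)$ be the conditional density of $(Z,N)$ in group 1. The critical densities are $\lambda_0(z\mid a)$, for $Z$ in group 0, and $\lambda_1(x\mid a)$, for $N$ in group 1. The standard population, indicated by $T=1$, is either group or their union. Its $A_y$ density is $p_{\rm std}$.

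### 1.3 Outline of the Paper

Section 2 gives the estimand and the model. Section 3 states the threshold and describes the estimator. Section 4 discusses limitations. All proofs are in the Supplement.

## 2 Causal Decomposition Analysis without Models for the Critical Densities

### 2.1 Estimand and Influence Function

Let $\mu(z,x,a)$ be the outcome regression in group 1. The two *bridging regressions* are
$$\nu(x,a)=\int\mu\lambda_0\,dz,\qquad \zeta(z,a)=\int\mu\lambda_1\,dx .$$
Put $\kappa(a)=\int\nu\lambda_1\,dx$ and $\eta(a_y)=\mathrm E[\kappa(A)\mid A_y=a_y,G=1]$. Under the identifying assumptions of Jackson et al. (2026), the mean of group 1 in the intervention arm, their $\theta_1^*$, is
$$\theta=\int\omega f_0f_1\kappa\,da,\qquad \omega(a)=\frac{p_{\rm std}(a_y)}{\bar f_1(a_y)f_0(a)} .$$
Their Theorem 1 gives the influence function
$$\varphi=G\omega f_0\Big\{\frac{\lambda_0\lambda_1}{p_1}(Y-\mu)+\nu-\eta\Big\}+(1-G)\omega f_1(\zeta-\kappa)+\frac{T(\eta-\theta)}{\Pr(T=1)}. \tag{1}$$

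### 2.2 The Model

Fix $K\ge4$, indices $0<s_\nu,s_\zeta\le s$, and $s_A>d/2$. Write $C^s$ for the Hölder space. The model $\mathcal P$ consists of the laws satisfying three assumptions.

**Assumption 1 (Bounds).** We have $f_0,f_1\ge1/K$, $\lambda_0\le K$ and $1/K\le p_1\le K$. Given $(Z,N,A)$ and $G=1$, the error $Y-\mu$ is sub-Gaussian with variance proxy $K$.

**Assumption 2 (Smooth Regressions).** For all $z$ and $x$, the norms $\|\mu\|_{C^s}$, $\|\nu(x,\cdot)\|_{C^{s_\nu}}$ and $\|\zeta(z,\cdot)\|_{C^{s_\zeta}}$ are at most $K$.

**Assumption 3 (Smooth Distribution of Allowables).** $\|f_g\|_{C^{s_A}}\le K$ for $g=0,1$.

No smoothness is assumed for $\lambda_0$, $\lambda_1$, the interventional weight $\lambda_0\lambda_1/p_1$, $\kappa$ or $\eta$.

### 2.3 Prelude to Estimation

For intuition, view $\mu(\cdot,\cdot,a)$ as an operator that sends $\lambda_0$ to $\nu$. Its adjoint sends $\lambda_1$ to $\zeta$. Suppose we pair a $Z$ from group 0 with an $N$ from group 1 whenever their allowables lie within distance $h$.

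Consider a singular direction of $\mu$ with singular value $y$. In that direction the two densities can oscillate at scale $h$ by at most $h^{s_\nu}/y$ and $h^{s_\zeta}/y$. The pairing bias is therefore at most $\min(h^{s_\nu},h^{s_\zeta},h^{s_\nu+s_\zeta}/y)$, while the noise of a pair is proportional to $y$. Strong directions tolerate coarse pairing, and weak directions can be paired finely at little cost in variance.

## 3 Estimation Strategies for the Intervention Arm

### 3.1 Overview

Let $\alpha\ge\beta$ be the two numbers $s_\nu,s_\zeta$ in order, and let $d_+\ge d_-$ be the two numbers $d_Z,d_N$ in order. Put
$$D=d_Z+d_N+d,\qquad c=\frac{2s}{2s+d_-},\qquad r=\min\Big(d_-,\frac{d_+}{2}\Big).$$

**Theorem 1 (Threshold for Efficient Estimation).** *Consider the inequalities*
$$\text{(i)}\ \ 2s>D,\qquad \text{(ii)}\ \ \alpha+c\beta>\frac d2,\qquad \text{(iii)}\ \ \frac{d}{2\alpha}+\frac{D}{2s+r}<2 .$$

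1. *If all three hold, the estimator of Section 3.2 satisfies $\hat\theta-\theta=O_{\rm P}(n^{-1/2})$ uniformly over $\mathcal P$. At every law in $\mathcal P$,*
$$\hat\theta-\theta=\mathrm P_n[\varphi]+o_{\rm P}(n^{-1/2}),$$
*where $\mathrm P_n$ is the sample average. Thus $\hat\theta$ attains the nonparametric efficiency bound.*

2. *If one of them is strictly reversed, then for some $\epsilon>0$,*
$$\liminf_n\ \inf_{\hat\theta}\ \sup_{\mathcal P}\ \Pr\big(|\hat\theta-\theta|>n^{-1/2+\epsilon}\big)\ge\tfrac12. \tag{2}$$
*This holds even if the distribution of $(G,A)$ is known.*

Inequality (i) is the familiar price of an arbitrary weight in the outcome regression step. Inequality (ii) measures how much the rougher bridge helps the smoother one. Inequality (iii) reflects joint uncertainty about $\mu$ and both critical densities.

### 3.2 ZN-Bridge: An Estimator that Uses Both Bridges

For a function $e(z,x,a)$, define the operator $([e]g)(x,a)=\int e(z,x,a)g(z,a)\,dz$. Take $s_\nu\ge s_\zeta$; otherwise exchange the two sides of the pairing. Split the sample into eight equal folds, discarding at most seven observations. The Supplement specifies each ingredient below.

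1. Folds 1 and 2 give an estimate $\hat\omega$.
2. Fold 3 gives a pilot for $\mu$. The pilot determines a projection $V$ onto its strong directions, and a smoother $S$ that pairs each of them at a suitable scale.
3. Folds 4 and 5 give a linear map $\mathcal C$. It removes those fine-scale components of a regression to which the critical densities give little weight.
4. Fold 6 gives an undersmoothed least squares fit $\hat\mu$.
5. With $\Pi_J$ a fine piecewise polynomial projection in $a$, form the integral operator
$$H=SV[\hat\mu]+(I-V)\Pi_J[\mathcal C\hat\mu]. \tag{3}$$
Average $(1-G_i)G_j\,\hat\omega(A_i)\,H(N_j,A_j;Z_i,A_i)$ over $i$ in fold 7 and $j$ in fold 8.

The estimator $\hat\theta$ is the mean of the results over the eight cyclic rotations of the folds.

### 3.3 Settings where Simpler Thresholds Emerge

*One bridge.* Suppose only one bridging regression is assumed smooth, with index $\alpha<d/2$. That model contains ours for every small $\beta$, so (2) holds. No estimator based on one bridge alone can reach the new region.

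*A very smooth outcome regression.* If $s_\nu+s_\zeta>d/2$, all three inequalities hold for sufficiently large $s$.

*Equal smoothness.* If $s_\nu=s_\zeta$, then (iii) implies (ii). Given (i), the threshold is
$$\alpha>\frac{d}{4-2D/(2s+r)}.$$
With one dose, two non-allowables, five allowables and $s=12$, this is $125/84\approx1.49$. One bridge alone needs $2.5$.

*A discrete point of intervention.* If $d_Z=0$, the conditions are $2s>D$, $s_\nu+s_\zeta>d/2$ and $d/\alpha+D/s<4$.

The gain requires some regularity of the distribution of $A$. Rough designs are also known to slow variance estimation (Aronow and Lopatto, 2026).

**Proposition 1 (Assumption 3 Cannot Be Dropped).** *If Assumption 3 is weakened to $f_0,f_1\le K$, then (2) holds whenever $\alpha<d/2$.*

## 4 Conclusion

The regression-only route of Jackson et al. (2026) extends from consistency under correct working models to efficiency over nonparametric classes. Using both bridges enlarges the range in which this is possible, and Theorem 1 identifies that range apart from its boundary.

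The theorem does not cover their routes through correctly specified weights. Our estimator uses the smoothness indices and $K$, and it is designed to establish attainability rather than for routine computation. We have not determined the smallest sufficient $s_A$, or the exact rates below the threshold.

## A Supplemental Material

### A.1 Commonly Used Definitions

Unmarked norms are $L_2$ norms of functions and operator norms of operators. The Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$. Constants, including those in $\lesssim$, depend only on the parameters of $\mathcal P$.

"With high probability" means with probability tending to one uniformly over $\mathcal P$. We work on such events and condition on earlier folds. If a construction fails, the estimator is set to zero. A term is *negligible* if it is $O_{\rm P}(n^{-1/2})$ uniformly and $o_{\rm P}(n^{-1/2})$ at each law. The average over fold $i$ is $\mathrm P^{(i)}$, and $\mathrm P$ is the expectation.

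Sections A.1–A.5 assume (i)–(iii). Capping $s_\nu$ and $s_\zeta$ at $d/2$ preserves these inequalities, so we take $\alpha\le d/2$. We also take $s_\nu=\alpha$. The other case follows by exchanging $(u,z)$ with $(v,x)$ below.

*Scales.* Let $\delta=n^{-1/2-\iota}$ for a small $\iota>0$. Rounding down to powers of two, set
$$\ell_0\asymp\delta^{2/(2s+r)},\qquad \ell_1\asymp\delta^{1/s},\qquad h_0\asymp\delta^{1/\min(s,s_A,\alpha+\beta)},\qquad h_J\asymp\delta^{1/\alpha}.$$
Then $\ell_0\ge\ell_1\ge h_0\ge h_J$. For $0\le j\le J$ let $h_j=2^{-j}h_0$ and $k_j=h_j^{-d}$, so that $J\lesssim\log n$ and $k_J\ge n$. Put
$$\sigma^2=\ell_1^{-d-d_+}(\log n)/n .$$
Choose $\iota$ so small that each of
$$\frac{\ell_1^{-D}}n,\qquad \frac{k_0}n,\qquad \frac{k_Jh_J^{2c\beta}}n,\qquad \frac{k_J\ell_0^{-D}}{n^2},\qquad \frac{k_J\sigma^{2c}}n \tag{4}$$
decays as a power of $n$. The first four are controlled by (i)–(iii) and $s_A>d/2$. For the last, $\sigma^{2c}=n^{D/(2s+d_-)-1}$ up to logarithms when $\iota=0$, and $r\le d_-$.

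*Polynomials.* Polynomials have degree at most $L=2\lceil\max(s,s_A)\rceil$ in each coordinate. A finite variable counts as a single cube on which every function is a polynomial.

Let $\Pi_j$ be the orthogonal projection, in $a$ only, onto piecewise polynomials on cubes of side $h_j$. Put $Q_j=I-\Pi_j$. Let $\mathcal E_\ell$ be the piecewise polynomials in $(z,x,a)$ on cubes of side $\ell$. Let $\Delta_\ell$ project onto $\mathcal E_\ell\ominus\mathcal E_{2\ell}$. Finally, put
$$M=[\mu],\qquad u=\hat\omega f_0\lambda_0,\qquad v=f_1\lambda_1 .$$

*Compressibility.* Call an operator $X$ *$k$-compressible* if, for every $y>0$, it is the sum of an operator of rank $\lesssim ky^{2c-2}$ and an operator of squared Hilbert–Schmidt norm $\lesssim ky^{2c}$. The property survives multiplication by contractions and sums of boundedly many terms. By the Eckart–Young theorem, such an $X$ has $\lesssim ky^{2c-2}$ singular values above $y$. Taking $y=\|X\|$ also gives
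$$\|X\|_{\rm HS}^2\lesssim k\|X\|^{2c}. \tag{5}$$

A kernel in $(z,x)$ of bounded $C^s$ norm is 1-compressible. For $y\le1$, project its lower-dimensional variable onto piecewise polynomials at scale $y^{2/(2s+d_-)}$. For $y>1$, use rank zero.

### A.2 The Nuisance Estimates

From fold 1, take a density estimate $\tilde f=(\tilde f_0,\tilde f_1)$ with the usual sup-norm rate $(\log n/n)^{s_A/(2s_A+d)}=o(n^{-1/4})$. Project it onto the constraints on $f$ in Assumptions 1 and 3. From fold 2, take the projection density estimate $\hat f$ of degree $L/2$ at scale $h_0$. Regard $\omega=\omega[f]$ as a map of $f$, and linearize:
$$\hat\omega=\omega[\tilde f]+\omega'[\tilde f](\hat f-\tilde f).$$

**Lemma A.1.** *With high probability, $\|\hat\omega-\omega\|_\infty=o(1)$ and, for all $j$,*
$$\|Q_jMu\|\lesssim h_j^\alpha,\qquad \|Q_jM^*v\|\lesssim h_j^\beta. \tag{6}$$
*Up to a negligible term,*
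$$\langle v,Mu\rangle-\theta=(\mathrm P^{(2)}-\mathrm P)\Big[\frac{T(\eta-\theta)}{\Pr(T=1)}-G\omega f_0\eta-(1-G)\omega f_1\kappa\Big]. \tag{7}$$

*Proof.* The estimate $\hat f$ has bias $O(\delta)$. It is uniformly consistent by Bernstein's inequality and (4), which gives the first claim.

The function $\hat\omega$ is a finite sum of $C^{s_A}$ functions, each multiplied by a bounded piecewise polynomial of degree $L/2$. We have $Mu=\hat\omega f_0\nu$ and $M^*v=f_1\zeta$. Taylor approximation of the smooth factors gives (6).

Next,
$$\hat\omega-\omega=\omega'[\tilde f](\hat f-f)+O(\|\tilde f-f\|_\infty^2).$$
Integrating against $f_0f_1\kappa$ gives $\sum_g\int\tilde\gamma_g(\hat f_g-f_g)+o(n^{-1/2})$, where $\tilde\gamma$ depends on fold 1 only. Differentiating $p_{\rm std}/(\bar f_1f_0)$ shows that $\tilde\gamma_G(A)$ converges uniformly to the bracket in (7). Up to $O(\delta)$, the sum is the centered fold-2 average of the piecewise polynomial projection of $\tilde\gamma$. That projection is bounded and has the same limit in $L_2$. ∎

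Let $\hat\mu$ be the least squares fit over $\mathcal E_{\ell_1}$ in group 1 of fold 6. Write $\hat\mu=\bar\mu+\xi$, where $\bar\mu$ is its mean given the covariates.

**Lemma A.2.** *With high probability, $\|\bar\mu-\mu\|_\infty\lesssim\delta$ and $\|[\hat\mu]-M\|\lesssim\sigma$. Given covariates in an event of high probability, each $\langle\xi,g\rangle$ is centered and sub-Gaussian with variance proxy $\lesssim\|g\|^2/n$. Up to a negligible term,*
$$\langle\xi,uv\rangle=\mathrm P^{(6)}\Big[G\omega f_0\frac{\lambda_0\lambda_1}{p_1}(Y-\mu)\Big]. \tag{8}$$

*Proof.* Let $\phi$ be a cubewise orthonormal basis of $\mathcal E_{\ell_1}$. Put $\hat\Sigma=\mathrm P^{(6)}[G\phi\phi^\top]$ and $\Sigma=\mathrm E\hat\Sigma$. The eigenvalues of $\Sigma$ are bounded away from zero and infinity. Bernstein's inequality on each cube and (4) give $\|\hat\Sigma-\Sigma\|=o(1)$. The fit is therefore a bounded map in sup norm that reproduces polynomials, so $\|\bar\mu-\mu\|_\infty\lesssim\ell_1^s$.

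We have $\langle\xi,g\rangle=\mathrm P^{(6)}[G\hat w_g(Y-\mu)]$, where $\hat w_g=\phi^\top\hat\Sigma^{-1}\int\phi g$. Since $\mathrm P^{(6)}[G\hat w_g^2]\lesssim\|g\|^2$, the sub-Gaussian claim follows.

On each $a$-cube, expand $\xi$ in Legendre polynomials of $a$ with mean square one. Each coefficient is a matrix with $O(\ell_1^{-d_+})$ rows and columns. Its bilinear forms in unit vectors have variance proxy $\lesssim\ell_1^{-d}/n$. A union bound over cubes and over $1/4$-nets of the two unit spheres gives $\|[\xi]\|\lesssim\sigma$. Also $\delta\le\sigma$.

For (8), we may replace $uv$ by its limit $g=\omega f_0f_1\lambda_0\lambda_1$, and then $\hat\Sigma$ by $\Sigma$. Both changes are negligible by their conditional variances. The resulting weight is the projection of $g/(f_1p_1)$ onto $\mathcal E_{\ell_1}$ in $L_2(f_1p_1)$, which converges to that function. ∎

**Lemma A.3.** *Fold 3 yields an orthogonal projection $V$ and an operator $\tilde M=V\tilde M$. The projection acts on functions of $x$, is constant on $a$-cubes of side $\ell_1$, and has rank $\lesssim\sigma^{2c-2}$ on each. The operators $\Pi_j\tilde M$ and $\tilde M\Pi_j$ are $k_j$-compressible. With high probability,*
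$$\|\tilde M-M\|\lesssim\sigma,\qquad \|(I-V)\mu\|^2\lesssim\sigma^{2c}.$$

*Proof.* Compute the fit of Lemma A.2 on fold 3. From a fixed countable sup-norm dense subset of the $C^s$ ball, choose the first function within $C\sigma$ of this fit in operator norm. One exists with high probability. Countability makes every later choice based on it measurable.

Project this function in $a$ at scale $\ell_1$, which changes it by $O(\delta)$. On each cube it has boundedly many Legendre coefficients. Each is a $C^s$ kernel in $(z,x)$ and hence 1-compressible. Let $V$ project onto the span of their left singular vectors with singular value above $\sigma$. Let $\tilde M$ be $V$ times the projected operator. The rank bound and the bound on $\|\tilde M-M\|$ follow.

On a cube of side $h_j$, the projection $\Pi_j$ has bounded rank in $a$. Summing over the $k_j$ cubes gives compressibility. Finally, for each $a$ the kernel $(I-V)\mu(\cdot,\cdot,a)$ is 1-compressible with operator norm $\lesssim\sigma$. Apply (5). ∎

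### A.3 The Smoother

The next lemma uses the smoothness of both bridging regressions. Let $\mathcal H$ be the range of $V$ in $L_2(dx\,da)$. Each $\Pi_j$ commutes with $V$.

**Lemma A.4.** *There is an operator $S$ on $\mathcal H$, determined by fold 3, such that with high probability:*

*(a) $\|S\|\lesssim\log n$ and $\|S\tilde M\|_{\rm HS}^2+\sigma^2\|S\|_{\rm HS}^2=o(n)$;*

*(b) $\|(I-S)VMu\|\lesssim h_0^\alpha$ and $|\langle Vv,(I-S)VMu\rangle|\lesssim\delta\log n$;*

*(c) $\|(I-S)^*Vv\|$ is bounded uniformly and tends to zero at each law.*

*Proof. Construction.* Put $e_j=h_j^\beta+\sigma$, $w_j=(h_j/h_J)^\alpha$ and $w_{-1}=\infty$. Define the positive operator $\Lambda$ on $\mathcal H$ by
$$\Lambda^2=I+\frac1{J+1}\sum_{i=0}^Je_i^{-2}\tilde MQ_i\tilde M^* .$$
Let $F_j$ be its spectral projection for $[w_j,w_{j-1})$. These projections sum to $I$. Since $\tilde M^*Vv=M^*v+O(\sigma)$, (6) gives $\|\Lambda Vv\|\lesssim1$. Hence
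$$\|F_jVv\|\lesssim w_j^{-1}\quad(j\ge0),\qquad \|F_j\tilde MQ_i\|\lesssim\sqrt{\log n}\;w_je_i\quad(j\ge1). \tag{9}$$

Let $\Gamma=(\tilde M,\ \sigma I)$, which maps $L_2(dz\,da)\oplus\mathcal H$ to $\mathcal H$. For $j\ge1$, let $R_j$ be the positive part of $\Gamma^*(F_j-Q_j)\Gamma$. It has finite rank, because
$$\Gamma^*(F_j-Q_j)\Gamma\preceq\Gamma^*\Pi_j\Gamma. \tag{10}$$
Douglas's (1966) lemma states that $X^*X\preceq X'^*X'$ implies $X=WX'$ for a contraction $W$. Apply it to $\Gamma^*F_j\Gamma\preceq\Gamma^*Q_j\Gamma+R_j$. We obtain contractions $W_j,W_j'$ with $F_j\Gamma=W_jQ_j\Gamma+W_j'R_j^{1/2}$. Therefore
$$\|F_j(I-W_jQ_j)\Gamma\|_{\rm HS}^2\le\operatorname{tr}R_j. \tag{11}$$
Put $W_0=I$. For $j=0$ the left side of (11) is then $\lesssim k_0$.

Let $\mathcal W$ be the span of the first $\lfloor\log n\rfloor$ elements of a fixed orthonormal basis of $L_2(dx\,da)$. Let $F_j'$ project onto $F_jV\mathcal W$, and put $F_j''=F_j-F_j'$. Define
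$$S=I-\sum_jF_j''W_jQ_j=\sum_j\big\{F_j'+F_j''(I-W_jQ_j)\big\}.$$

*Claims (b) and (c).* By (6) and (9), the two quantities in (b) are at most constant multiples of $\sum_jh_j^\alpha$ and $\sum_jh_j^\alpha/w_j=(J+1)h_J^\alpha$. Because $F_j''V$ annihilates $\mathcal W$,
$$\|(I-S)^*Vv\|\le\sum_j\min\{C2^{-\alpha(J-j)},\ \operatorname{dist}(v,\mathcal W)\}.$$
Claim (c) follows by dominated convergence.

*Claim (a).* The operator norm bound is immediate. Fix $j\ge1$ and put $y=w_je_j\ge\sigma$. We have $\|\sigma\Pi_jV\|_{\rm HS}^2\lesssim k_j\sigma^{2c}$, and $\Pi_j\tilde M$ is $k_j$-compressible. So the spectrum of $\Gamma^*\Pi_j\Gamma$ splits it into positive operators $B'+B''$ with
$$q:=\operatorname{rank}B'\lesssim k_jy^{2c-2},\qquad \operatorname{tr}B''\lesssim k_jy^{2c}.$$
By (10), the operator $\Gamma^*(F_j-Q_j)\Gamma-B''$ has at most $q$ positive eigenvalues. It is also dominated by $\Gamma^*F_j\Gamma$. Taking a supremum over projections $P$ of rank at most $q$,
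$$\operatorname{tr}R_j\le\operatorname{tr}B''+\sup_P\|F_j\Gamma P\|_{\rm HS}^2\lesssim k_jy^{2c}+q\big(\|F_j\tilde MQ_j\|^2+\sigma^2\big)+\|F_j\tilde M\Pi_j\|_{\rm HS}^2 .$$
By (9), the middle term is $\lesssim k_jy^{2c}\log n$.

For the last term, write $\Pi_j=\Pi_0+\sum_{i=1}^j(\Pi_i-\Pi_{i-1})$. The first piece contributes $\lesssim k_0$. By (5) and (9), piece $i$ contributes
$$\lesssim k_i(w_je_i)^{2c}\log n\lesssim k_jy^{2c}\log n,$$
where we used $2c\beta\le d$.

The summands of $S$ have orthogonal ranges, and each $F_j'$ has rank at most $\log n$. Thus
$$\|S\Gamma\|_{\rm HS}^2\lesssim\log^3n\,\Big\{k_0+\max_jk_j(w_jh_j^\beta)^{2c}+\max_jk_j(w_j\sigma)^{2c}\Big\}.$$
The first maximum is over a geometric sequence, so it is $\lesssim k_0+k_Jh_J^{2c\beta}$. The second equals $k_J\sigma^{2c}$, since $2c\alpha\le d$. Now apply (4). ∎

### A.4 Compression of the Outcome Regression

Let $b_1=(I-V)\Pi_Jv$. Let $b_0$ be the projection of $u$, in $a$, onto piecewise polynomials of degree $2L$ at scale $h_J$. The norms of $b_0(\cdot,a)$ and $b_1(\cdot,a)$ are bounded uniformly in $a$. Moreover $\langle e,ub_1\rangle=\langle e,b_0b_1\rangle$ for every $e\in\mathcal E_{\ell_1}$.

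**Lemma A.5.** *Folds 1–5 yield a linear map $\mathcal C$ on $\mathcal E_{\ell_1}$ such that, uniformly over $\mathcal P$,*
$$\|\mathcal C\hat\mu-\mu\|^2=O_{\rm P}(\ell_0^{-D}\log^3n/n),\qquad \langle\hat\mu-\mathcal C\hat\mu,ub_1\rangle=o_{\rm P}(n^{-1/2}).$$

*Proof.* Let $b=b_0$ if $d_Z\le d_N$, and $b=b_1$ otherwise. For dyadic $\ell\in[\ell_1,\ell_0)$, project the lower-dimensional variable of $b$ onto piecewise polynomials at scale $\ell$. This gives a vector $b^\ell(a)$ of dimension $q\asymp\ell^{-d_-}$. For each $a$-cube $\mathcal B$ of side $\ell$, define
$$\Sigma_{\mathcal B}=\ell^{-d}\int_{\mathcal B}b^\ell(a)b^\ell(a)^\top da,\qquad t_\ell=\frac{\delta^2}{\ell^{2s}\log n}.$$

We first estimate $\Sigma_{\mathcal B}$ to within $t_\ell$. In each of folds 4 and 5, use a Poisson number of observations with mean half the fold size. The fold suffices with high probability. Weighted empirical sums then give unbiased estimates of the orthonormal coefficients of $b^\ell$.

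On each cube of side $h_J$, these estimates form two independent $q\times O(1)$ matrices $X,X'$, and different cubes are independent. The entries of $X$ have joint covariance $\preceq CI/n$, and $\|\mathrm EX\|_{\rm HS}^2\lesssim1/k_J\le1/n$. Hence
$$\mathrm E\big[\{(XX'^\top+X'X^\top)/2\}^2\big]\preceq CqI/n^2 .$$

We use Minsker (2018, Theorem 3.1). For independent symmetric $q\times q$ matrices $X_i$ with $\|\sum\mathrm EX_i^2\|\le\mathsf v$, his spectrally truncated sum estimates $\sum\mathrm EX_i$ within $\sqrt{2\mathsf vy}$ in operator norm, with probability at least $1-2qe^{-y}$. There are $k_J\ell^d$ fine cubes in $\mathcal B$. So, with high probability and for all $\ell$ and $\mathcal B$,
$$\frac{\|\hat\Sigma_{\mathcal B}-\Sigma_{\mathcal B}\|^2}{t_\ell^2}\lesssim\frac{k_J\ell^{4s-d-d_-}\log^3n}{n^2\delta^4}\lesssim\frac{k_J\ell_0^{-d-d_--2r}\log^3n}{n^2}\to0 .$$
The limit follows from $2r\le d_+$ and (4).

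On $\mathcal B$, let $P_\ell$ project onto the leading $\min(q,\lceil1/t_\ell\rceil)$ eigenvectors of $\hat\Sigma_{\mathcal B}$. Since $\operatorname{tr}\Sigma_{\mathcal B}\lesssim1$, Weyl's inequality gives
$$\|(I-P_\ell)\Sigma_{\mathcal B}(I-P_\ell)\|\lesssim t_\ell .$$
Define
$$\mathcal Ce=e-\sum_{\ell_1\le\ell<\ell_0}(I-P_\ell)\Delta_\ell e .$$

Let $e\in\mathcal E_\ell$. On $\mathcal B$ it has boundedly many Legendre coefficients in $a$. Each such matrix $E$ satisfies
$$\ell^{-d}\int_{\mathcal B}\|E(I-P_\ell)b^\ell(a)\|^2da\lesssim t_\ell\|E\|_{\rm HS}^2 .$$
Cauchy–Schwarz then gives $|\langle(I-P_\ell)e,b_0b_1\rangle|\lesssim t_\ell^{1/2}\|e\|$. Consequently, for $e\in\mathcal E_{\ell_1}$,
$$|\langle e-\mathcal Ce,ub_1\rangle|\lesssim\sum_\ell t_\ell^{1/2}\|\Delta_\ell e\|. \tag{12}$$
At $e=\bar\mu$ this is $O(\delta\log n)$, because $\|\Delta_\ell\bar\mu\|\lesssim\ell^s$. The linear functional in (12) also has squared norm $\lesssim\sum_\ell t_\ell\lesssim1/\log n$. By Lemma A.2, its value at $\xi$ is $o_{\rm P}(n^{-1/2})$. This proves the second claim.

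For the first claim, $\|\mathcal C\bar\mu-\mu\|^2\lesssim\ell_0^{2s}\lesssim\ell_0^{-D}/n$. Using (i) and $r\le d_-$,
$$\operatorname{rank}(P_\ell\Delta_\ell)\lesssim t_\ell^{-1}\ell^{-d-d_+}\lesssim\ell_0^{-r-d-d_+}\log n\le\ell_0^{-D}\log n .$$
Thus $\mathcal C$ is a sum of $O(\log n)$ contractions of at most this rank. Lemma A.2 gives $\mathrm E\|\mathcal C\xi\|^2\lesssim\ell_0^{-D}\log^3n/n$. ∎

### A.5 Proof of Theorem 1, part 1: attaining the efficiency bound

Fix a rotation and condition on folds 1–6. The Hoeffding decomposition writes the pair average as
$$\langle v,Hu\rangle+(\mathrm P^{(7)}-\mathrm P)[(1-G)\hat\omega\,H^*v]+(\mathrm P^{(8)}-\mathrm P)[G\,Hu]+\mathcal D, \tag{13}$$
where $\mathrm E\mathcal D^2\lesssim\|H\|_{\rm HS}^2/n^2$.

*The degenerate term.* We have $\|[\hat\mu]-\tilde M\|\lesssim\sigma$, and $\|\Pi_J[e]\|_{\rm HS}^2\lesssim k_J\|e\|^2$ for every $e$. So by (3),
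$$\|H\|_{\rm HS}^2\lesssim\|S\tilde M\|_{\rm HS}^2+\sigma^2\|S\|_{\rm HS}^2+k_J\big(\|(I-V)\mu\|^2+\|\mathcal C\hat\mu-\mu\|^2\big).$$
This is $o_{\rm P}(n)$ by Lemmas A.3–A.5 and (4). Hence $\mathcal D$ is negligible.

*The linear terms.* Put $v_n=S^*Vv+b_1$. Then
$$v-v_n=(I-S)^*Vv+(I-V)Q_Jv .$$
Its norm is bounded uniformly and tends to zero at each law. Lemmas A.2, A.4 and A.5 give
$$\|Hu-Mu\|=o_{\rm P}(1),\qquad \|H^*v-M^*v_n\|=o_{\rm P}(1).$$
Up to negligible terms, the two middle terms of (13) are therefore the centered averages of $(1-G)\omega f_1\zeta$ and $G\omega f_0\nu$.

*The conditional mean.* By (3),
$$\langle v,Hu\rangle=\langle v_n,Mu\rangle+\langle\bar\mu-\mu,uv_n\rangle+\langle\xi,uv_n\rangle-\langle\hat\mu-\mathcal C\hat\mu,ub_1\rangle .$$
The first term is $\langle v,Mu\rangle+O(\delta\log n)$, by Lemma A.4(b) and (6). The second is $O(\delta)$. The third differs negligibly from $\langle\xi,uv\rangle$, by Lemma A.2. The fourth is negligible by Lemma A.5.

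Now substitute (7) and (8). The functions averaged over folds 2, 6, 7 and 8 sum to (1). Averaging over rotations turns each fold average into a full-sample average. ∎

### A.6 Proof of Theorem 1, part 2: necessity of the three inequalities

The auxiliary notation of A.1–A.5 is no longer in force. Let $G$ be a fair coin, and let $A$ be uniform in both groups. Then $\theta=\int\kappa$. In group 0, $(N,Y)$ is independent noise with a fixed law.

Put $\delta=n^{-1/2+\iota}$ for a small $\iota>0$. We construct two priors, labeled $\pm$. Each gives probability tending to one to laws in $\mathcal P$ with $\pm\theta\gtrsim\delta/\log^2n$. It suffices to show that the total variation distance between the two mixtures tends to zero.

A *bump* is a rescaled copy of a fixed nonzero smooth function, supported inside a cube, with integral zero and absolute value at most one. For a finite variable it is a nonzero function with mean zero and the same bound. All side lengths are dyadic.

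We will use a collision bound. Suppose observations are allocated to $k\gg n$ equiprobable cells, and the cells are independent given the allocation. Suppose a cell holding $j$ observations contributes Kullback–Leibler divergence zero if $j\le1$, and at most $C^j\Delta$ otherwise. Then the total divergence is at most
$$k\sum_{j\ge2}\binom nj(C/k)^j\Delta\lesssim n^2\Delta/k. \tag{14}$$

#### Inequality (i)

Suppose $2s<D$, and let $\ell\asymp\delta^{1/s}$. On each $(z,x,a)$-cube of side $\ell$, let $\chi$ be a product of three bumps times an independent uniform sign. Take $Y\in\{-1,1\}$ and
$$\lambda_0=1,\qquad p_1=1+\chi/2,\qquad \mu=\pm\frac{\delta}{\log^2n}(\chi^2/2-\chi).$$
Then $\lambda_1=1$. These laws lie in $\mathcal P$ because $s_\nu,s_\zeta\le s$, and they have the required separation.

The product $p_1\mu$ is odd in $\chi$, so a cell with one observation has the same mixture law under both signs. By (14), the divergence is $\lesssim n^2\delta^2\ell^D$, which tends to zero for small $\iota$.

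#### A common construction for (ii) and (iii)

We may now assume $2s\ge D$. Reversing (ii) or (iii) then forces $\alpha<d/2$. With $h\asymp\delta^{1/\alpha}$, the number $k=h^{-d}$ exceeds $n$ by a power of $n$. The construction is symmetric in $Z$ and $N$, so take $d_Z\le d_N$.

We will choose $\ell\gg h$ and put $q_Z=\ell^{-d_Z}$ and $q_N=\ell^{-d_N}$. We will also choose $R\le q_Z$, $\sigma$, and $\gamma_0,\gamma_1\le1/2$ so that
$$\sigma\sqrt R\lesssim\ell^s,\qquad \sigma\gamma_0\le h^{s_\nu},\qquad \sigma\gamma_1\le h^{s_\zeta},\qquad \sigma\gamma_0\gamma_1\asymp\delta. \tag{15}$$

Call the $a$-cubes $\mathcal B$ of side $\ell$ *blocks*, and the $a$-cubes $B$ of side $h$ *cells*. For each block draw independent uniform sign vectors $U_\rho\in\{\pm1\}^{q_Z}$ and $V_\rho\in\{\pm1\}^{q_N}$, for $\rho\le R$. Write $U_\rho(z)$ and $V_\rho(x)$ for the corresponding signed sums of bumps of side $\ell$. For each cell draw a uniform index $\rho_B\le R$ and a uniform sign $\xi_B$.

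Let $\psi_{\mathcal B}$ and $\psi_B$ be bumps in $a$. For $a\in B\subset\mathcal B$, set
$$\mu=\frac{\sigma}{\log^2n}\,\psi_{\mathcal B}(a)^2\sum_\rho U_\rho(z)V_\rho(x),$$
$$\lambda_0=1+\gamma_0\xi_B\psi_B(a)U_{\rho_B}(z),\qquad p_1=\lambda_1=1\pm\gamma_1\xi_B\psi_B(a)V_{\rho_B}(x).$$
Let $Y-\mu$ be standard normal.

Define the overlaps $o^U_{\rho\rho'}=U_\rho^\top U_{\rho'}/q_Z$ and $o^V_{\rho\rho'}=V_\rho^\top V_{\rho'}/q_N$. By Hoeffding's inequality and a union bound, the following hold for all blocks and indices with probability tending to one:
$$|o^U_{\rho\rho'}|,\ |o^V_{\rho\rho'}|\le\frac{\log n}{\sqrt R}\quad(\rho\ne\rho'),\qquad \Big|\sum_\rho U_{\rho i}V_{\rho j}\Big|\le\sqrt R\log n,$$
$$\Big|\sum_\rho o^U_{\rho\rho'}V_{\rho j}\Big|,\ \Big|\sum_\rho o^V_{\rho\rho'}U_{\rho i}\Big|\le\log n,\qquad \sum_\rho o^U_{\rho\rho'}o^V_{\rho\rho'}\ge\frac12. \tag{16}$$
In the last sum the diagonal term is one. Given $U$ and $V_{\rho'}$, the rest is a Rademacher sum with variance at most $\log^2n/q_N$. It is empty if $R=1$, and otherwise $q_N$ will grow as a power of $n$.

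Together, (15) and (16) imply that the Hölder norms of $\mu$, $\nu$ and $\zeta$ are $O(1/\log n)$. They also imply $\pm\theta\gtrsim\delta/\log^2n$.

Condition on the values of $(G,A)$. The density of the other covariates in a cell is an average over $(\rho_B,\xi_B)$. It expands into terms involving $i$ observations from group 0 and $i'$ from group 1, with $i+i'$ even. Such a term has squared $L_2$ norm at most
$$\gamma_0^{2i}\gamma_1^{2i'}R^{-2}\sum_{\rho,\rho'}|o^U_{\rho\rho'}|^i\,|o^V_{\rho\rho'}|^{i'}. \tag{17}$$

#### Inequality (ii)

Suppose $\alpha+c\beta<d/2$. Choose
$$\sigma=h^\beta,\qquad \ell^{s+d_Z/2}\asymp\sigma,\qquad R=q_Z\asymp\sigma^{2c-2},\qquad \gamma_0=\tfrac12h^{s_\nu-\beta},\qquad \gamma_1=\tfrac12h^{s_\zeta-\beta}.$$
These satisfy (15). Fix sign vectors satisfying (16). The law of $Y$ given the covariates is then the same under both priors.

The cell densities differ only through terms with $i$ and $i'$ odd, and they are at least $2^{-j}$ for $j$ observations. By (17) and (14), the divergence is
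$$\lesssim\frac{n^2(\gamma_0\gamma_1)^2\log^2n}{kR}\asymp n^2\delta^{\,2+(d-2c\beta)/\alpha}\log^2n .$$
The exponent of $\delta$ exceeds four, so this tends to zero for small $\iota$.

#### Inequality (iii)

Suppose (iii) is strictly reversed. There is a constant $j_0$ such that, with probability tending to one, no cell holds more than $j_0$ observations. Choose
$$\sigma=h^\alpha,\qquad \ell^{2s+r}\asymp\delta^2,\qquad R=\lfloor\ell^{-r}\rfloor,\qquad \gamma_0=\gamma_1=\gamma,$$
where the constant $\gamma>0$ satisfies $(1+\gamma)^{j_0}\le3/2$. Put $m=n^2/k$ and $\tau=n\delta^2\ell^D$. For small $\iota$,
$$m\ell^D\to0,\qquad n^\iota\tau m\to0,\qquad \tau\sqrt{q_Zq_N}\to0. \tag{18}$$

Replacing $V_\rho$ by $\pm V_\rho$ moves the hypothesis sign from $\lambda_1$ to $\mu$. Let $W$ denote all observed covariates. With probability tending to one, each $(z,x,a)$-cube of side $\ell$ holds $\lesssim n\ell^D\log n$ observations. By Gaussian sufficiency, the outcomes can then be simulated from $W$ and one matrix per block,
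$$\mathbf Y=\pm\sqrt\tau\sum_\rho U_\rho V_\rho^\top+(\text{independent standard normal entries}). \tag{19}$$
It therefore suffices to consider the data $(W,\mathbf Y)$.

**Case 1: $d_N\ge2d_Z$.** Here $R=q_Z$. Take the $U_\rho$ to be the rows of a fixed Hadamard matrix. The bounds (16) still hold, using only the randomness of $V$.

After an orthogonal transformation, (19) consists of variables $Y_i=\pm\sqrt{\tau R}\,V_i+\mathcal N(0,1)$, one for each scalar sign $V_i$. The marginal laws of $W$ and of $\mathbf Y$ do not depend on the hypothesis. By Pinsker's inequality, it is enough to show that their mutual information $\mathrm I(W;\mathbf Y)$ tends to zero.

For any Markov chain $X\to V_i\to Y_i$, bounding divergence by $\chi^2$ gives
$$\mathrm I(X;Y_i)\le\mathrm E\{\mathrm E[V_i\mid X]^2\}\;\mathrm E\tanh^2(\sqrt{\tau R}\,Y_i)\le4\tau R\,\mathrm I(X;V_i).$$
Here the first factor is at most $2\mathrm I(X;V_i)$ by Pinsker's inequality, and the second is at most $2\tau R$. The pairs $(V_i,Y_i)$ are independent. The chain rule and data processing therefore give
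$$\mathrm I(W;\mathbf Y)\le\sum_i\mathrm I(W,V_{<i};Y_i)\le4\tau R\,\mathrm I(W;V).$$
The last information is at most the mean divergence of the law of $W$ given $V$ from the unperturbed law. For $i+i'\ge2$, the mean of (17) is $\lesssim1/R$. So (14) gives $\mathrm I(W;V)\lesssim m/R$, and $\mathrm I(W;\mathbf Y)\lesssim\tau m\to0$.

**Case 2: $d_N<2d_Z$.** Here $R^2\asymp q_N$. Condition on all values of $(G,A)$. Let $m_{\mathcal B}$ count the cells in block $\mathcal B$ that hold at least two observations. We have $\mathrm E\sum m_{\mathcal B}\le m$ and $\Pr(m_{\mathcal B}\ge y)\le(em\ell^d/y)^y$. Hence, with probability tending to one,
$$\max_{\mathcal B}\frac{m_{\mathcal B}}{R^2q_Z}\lesssim m\ell^D+\frac{\log n}{q_Zq_N}\to0. \tag{20}$$

Change the $R$ signs in (19) one index $\rho$ at a time, in all blocks together. We show that each change costs $o(1/R)$ in total variation.

Fix $\rho$ and reveal the sign vectors with other indices. The covariate density in a cell has the form $1+R^{-1}\sum_{\rho'}g_{\rho'}$. Here $g_{\rho'}$ depends only on $(U_{\rho'},V_{\rho'})$, has integral zero, and satisfies $|g_{\rho'}|\le1/2$. This density is an equal mixture of $1+2g_\rho/R$ and a known density.

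The data can thus be simulated from an experiment with a single pair $(U,V)$ per block. Relative to the law $\mathrm P_0$ of uniform covariates and pure Gaussian noise, its likelihood in one block is $L_\pm=L_\pm^{(1)}$, where
$$L_\pm^{(b)}=\mathrm E_{U,V}\Big[\prod_B\Big(1+\frac{2b\,g_B}R\Big)\exp\Big(\pm b\sqrt\tau\,U^\top\mathbf YV-\frac{b^2\tau q_Zq_N}2\Big)\Big].$$

Let $o,o'$ be the overlaps between two independent draws of $U$ and of $V$. Then $\sqrt{q_Z}\,o$ and $\sqrt{q_N}\,o'$ are independent, symmetric and sub-Gaussian with proxy one. The inner product of the two covariate likelihoods is
$$\Phi(o,o')=\prod_B\{1+4b^2R^{-2}\Phi_B(o,o')\}.$$
The product has $m_{\mathcal B}$ nontrivial factors. Each $\Phi_B$ is a polynomial of bounded degree and coefficients, whose terms have even total degree at least two. For fixed $b$, it follows that
$$\Phi\le\Psi:=\exp\{Cm_{\mathcal B}R^{-2}(o^2+o'^2)\},\qquad |\Phi(o,o')-\Phi(o,-o')|\lesssim m_{\mathcal B}R^{-2}|oo'|\,\Psi .$$
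By (18) and (20), both $\log\Psi$ and $\tau q_Zq_N|oo'|$ are at most a vanishing multiple of $q_Zo^2+q_No'^2$. Hence, for fixed $b$ and large $n$,
$$\mathrm E_0(L_+^{(b)})^2=\mathrm E\big[\Phi\,e^{b^2\tau q_Zq_Noo'}\big]\le2, \tag{21}$$
$$\mathrm E_0(L_+-L_-)^2=2\,\mathrm E\big[\{\Phi(o,o')-\Phi(o,-o')\}\sinh(\tau q_Zq_Noo')\big]\lesssim\frac{\tau m_{\mathcal B}}{R^2}. \tag{22}$$

To turn (22) into a Hellinger bound, we need the lower tail of $L_+$. Let $\mathcal T$ be the Markov operator that acts independently on coordinates as follows. It keeps each cell's covariates with probability $1/b$ and otherwise resamples them. It replaces each Gaussian entry by a $1/b$-correlated one. Direct calculation gives $L_+=\mathcal TL_+^{(b)}$.

Reverse hypercontractivity holds for both kinds of coordinate and tensorizes (Borell, 1982; Mossel et al., 2013). It states that $\|\mathcal Tf\|_{-p}\ge\|f\|_{1/2}$ for $f\ge0$, $p>0$ and $b\ge2(1+p)$. Hölder's inequality and (21) give
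$$\|L_+^{(b)}\|_{1/2}\ge1/\mathrm E_0(L_+^{(b)})^2\ge\tfrac12 .$$
Thus $\mathrm P_0(L_+\le n^{-\iota})\le(2n^{-\iota})^p$ for any fixed $p$ and large $n$.

Splitting according to whether $\max(L_+,L_-)$ exceeds $n^{-\iota}$,
$$\mathrm E_0\big(\sqrt{L_+}-\sqrt{L_-}\big)^2\lesssim n^\iota\tau m_{\mathcal B}/R^2+(2n^{-\iota})^p .$$
Sum over the independent blocks and take $p$ large. By (18), the squared Hellinger distance is $o(R^{-2})$, outside a set of designs of vanishing probability. Each of the $R$ changes therefore costs $o(1/R)$, as required. ∎

### A.7 Proof of Proposition 1

Take $\delta$, $h$ and $k$ as in the common construction. Since $\alpha<d/2$, the number $k$ exceeds $n$ by a power of $n$. Arrange the cells in pairs $(B,B')$. There is a constant $j_0\ge2$ such that, with probability tending to one, no pair holds more than $j_0$ observations.

Let $t$ be uniform on $[1/2,3/2]$. Let $g(t)$ be the residual of $t$ after projection onto the span of $t^2,\dots,t^{j_0}$, scaled so that $|g|\le1$. For each pair draw $t$, a sign $\xi'$ with $\mathrm E[\xi'\mid t]=g(t)$, and an independent uniform sign $\xi$.

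In both groups, give $A$ the density $t$ on $B$ and $2-t$ on $B'$. With fixed bumps $\psi(z)$ and $\psi(x)$, set
$$\mu=\frac{\delta\,\psi(z)\psi(x)}{\log^2n},\qquad \lambda_0=1+\tfrac12\xi\psi_B(a)\psi(z),\qquad p_1=1\pm\tfrac12\xi\xi'\psi_B(a)\psi(x),$$
and use standard normal errors. Assumptions 1 and 2 hold. Since $\mathrm E[t\xi']>0$, the law of large numbers gives $\pm\theta\gtrsim\delta/\log^2n$ with probability tending to one.

Consider a pair holding $i$ observations in $B$ and $i'$ in $B'$. After averaging over $\xi$, a term that depends on the hypothesis requires $i\ge2$, and it carries the factor $\mathrm E[\xi't^i(2-t)^{i'}]$. This factor vanishes when $i+i'\le j_0$. The two mixtures therefore agree outside an event of vanishing probability, which proves (2). ∎
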